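# FIVE ORTHONORMAL BASES FOR THE COVARIANCE OF A GAUSSIAN PROCESS

Claude

*Autonomous unpublished manuscript*

Beder's sieve estimator for the covariance of a zero-mean Gaussian process uses the sample variances along one orthonormal set, and requires the covariance to be diagonal in that set. We ask how many orthonormal sets are needed when only the equivalence class of the law is known, the reproducing kernel space being separable and infinite-dimensional. If each coefficient of the covariance in a given basis is to be estimated consistently from a fixed finite collection of sample variances, then the answer is exactly five. Five sets are constructed for which each sample cross moment is a linear combination of at most 22 sample variances, with weights of polynomial growth. With any four sets, some coefficient cannot be estimated from any finite collection. In contrast, two suitable bases give a sufficient statistic when all their sample variances are computed from one sample and used jointly.

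**1. Introduction.** Suppose that the law of a zero-mean Gaussian process is known to be equivalent to a given Gaussian measure $P$. Its covariance then has the form $R_P+\sum a_k g_k\otimes g_k$, where both the numbers $a_k$ and the orthonormal set $\{g_k\}$ are unknown. Beder (1988) applied the method of sieves [Grenander (1981)] to $n$ replicates of such a process, under the assumption, which he labels (C), that $\{g_k\}$ is known. Each $a_k$ is then estimated from a single sample variance. Retaining $m\to\infty$ terms gives a strongly consistent estimator if $m=o(n)$ [for this rate, see Antoniadis and Beder (1989)]. Beder raises the problem of removing (C).

When (C) fails, his estimator finds only the diagonal of the covariance in the chosen coordinates. It is natural to run it in several fixed coordinate systems and combine the results. How many systems are needed if every coefficient of the covariance is still to be estimated from finitely many sample variances? In dimension $d$, a count of parameters shows that at least $(d+1)/2$ are needed. One might therefore expect no finite number to serve in infinite dimension.

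We will show that the number is five. Section 3 constructs five orthonormal sets for which every cross moment is an exact linear combination of at most 22 variances. Section 4 shows that four sets never give finite formulas for all cross moments, however long the formulas are allowed to be. In Section 5 five of Beder's estimators are combined linearly into one that is consistent without (C), even if they come from different samples. Section 6 shows that the restriction to finitely many variances matters: the two infinite sequences of sample variances along two suitable bases form a sufficient statistic for the whole model.

The closest earlier work that we know is in quantum tomography, where an operator is to be recovered from its diagonals in several bases. A number of bases independent of the dimension has been obtained there under restrictions on the rank. In finite dimension, four bases distinguish the states of rank one [Jaming (2014) and Carmeli, Heinosaari, Schultz and Toigo (2015)], and five distinguish them from all other states [Carmeli, Heinosaari, Kech, Schultz and Toigo (2016)]. That five arises from a different problem, in which the reconstruction is nonlinear. In infinite dimension, Liehr, Omer, Pineau and Taylor (2026) show that two unitary measurements on an $L^2$ space can determine the states of rank one, and that three can do so stably. Families of vectors that determine operators of arbitrary rank are given by Man'ko, Marmo, Simoni and Ventriglia (2006) and by Botelho-Andrade, Casazza, Cheng and Tran (2019), without the requirement that they split into finitely many orthonormal sets. Here the rank is unrestricted and the reconstruction is linear, exact and of bounded length.

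Three ideas are borrowed. Recovering the product of two polynomials of degree $t$ from $2t+1$ values is the multiplication step of Ben-Or, Goldwasser and Wigderson (1988) for the secret sharing scheme of Shamir (1979). Our interpolation nodes come from the packing of five squares in a torus in Shannon (1956). The lower bound uses the defect of four subspaces [Gelfand and Ponomarev (1972)] and a step modeled on the reflection functors of Bernstein, Gelfand and Ponomarev (1973). What we need of these ideas is proved below.

NOTATION AND DEFINITIONS. Throughout, $\mathscr H$ is a real, separable, infinite-dimensional Hilbert space and $\{e_k,\ k\ge1\}$ is an arbitrary complete orthonormal set in it. We regard $f\otimes g$ as an operator of rank one and write $f\odot g=(f\otimes g+g\otimes f)/2$. For a closed subspace $\mathscr W$, the space of symmetric Hilbert–Schmidt operators with range in $\mathscr W$ is $\mathscr W^{2\odot}$. Norms and inner products of such operators are Hilbert–Schmidt unless marked otherwise.

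A *system of $r$ sets* is the disjoint union $G$ of $r$ orthonormal sets $G_1,\dots,G_r$, so that a vector lying in two of them is counted twice. For $J\subset G$, let $L(J)$ be the space of *finite* linear combinations of the operators $g\otimes g$, $g\in J$. We say that $G$ *polarizes* $\{e_k\}$ if $e_i\odot e_k\in L(G)$ for all $i,k$. Completing the $G_j$ preserves this property, so it makes no difference whether we count orthonormal sets or bases.

The letter $K$ denotes an absolute constant, not always the same one.

**2. The model and its sample variances.** Let $\{X_t,\ t\in T\}$ be a zero-mean Gaussian process under $P$, and let $\mathscr H$ be the reproducing kernel Hilbert space of its covariance $R_P$. We assume nothing about $T$, but $\mathscr H$ must be as above. Let $g\to U(g)$ be the linear isometry of $\mathscr H$ into $L^2(P)$ that sends $R_P(t,\cdot)$ to $X_t$. Let $\mathscr P$ consist of all zero-mean Gaussian laws of the process that are equivalent to $P$.

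We use the following consequences of the Gaussian dichotomy theorem [Neveu (1968) and Beder (1988), Section 2].

(i) The covariances of the measures $Q\in\mathscr P$ are exactly the kernels
$$R_Q=R_P+A,\qquad A=\sum_{i,k}\alpha_{ik}\,e_i\otimes e_k\in\mathscr H^{2\odot},$$
for which $I+A$ is positive and invertible. Moreover, $E_QU(f)U(g)=\langle f,(I+A)g\rangle$.

(ii) Given $n$ replicates, put
$$S(f,g)=n^{-1}\sum_{i=1}^nU_i(f)U_i(g),\qquad S^2(g)=S(g,g).$$
If $A=\sum a_kg_k\otimes g_k$ is the spectral decomposition and $b_k=a_k/(1+a_k)$, then
$$\frac{dQ^{n\otimes}}{dP^{n\otimes}}=\exp\Big(\frac n2\sum_k\big(b_kS^2(g_k)+\ln(1-b_k)\big)\Big).\tag{2.1}$$

We call $S^2(g)$ the sample variance along $g$. Beder's estimator in an orthonormal set has the coefficients $\hat a(g)=S^2(g)-1$. These are unbiased for $\langle g,Ag\rangle$ whether or not (C) holds.

Our first lemma turns the statistical question into one of linear algebra.

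LEMMA 2.1. *Let $J$ be a finite set of unit vectors. The following are equivalent.*

(a) *$e_i\odot e_k\in L(J)$.*

(b) *There are estimators $\hat\alpha_n$, depending only on $\{S^2(g),\ g\in J\}$, that converge to $\alpha_{ik}$ in probability under every $Q\in\mathscr P$.*

PROOF. If $e_i\odot e_k=\sum c_g\,g\otimes g$, then $\sum c_g\hat a(g)\to\alpha_{ik}$ by the law of large numbers.

Suppose that (a) fails. After discarding redundant statistics, we may assume that the operators $g\otimes g$, $g\in J$, are linearly independent. Let $B\neq0$ be the component of $e_i\odot e_k$ orthogonal to $L(J)$. Let $Q$ correspond to $A=\varepsilon B$, with $\varepsilon>0$ small. Then $\alpha_{ik}$ equals $0$ under $P$ and $\varepsilon\|B\|^2$ under $Q$, while $\xi=(U(g)^2-1)_{g\in J}$ has mean zero under both.

For either measure, let $\lambda_j$ be the eigenvalues of $(I+A)^{1/2}(\sum t_g\,g\otimes g)(I+A)^{1/2}$. Linear independence gives $\sum\lambda_j^2\ge c|t|^2$ for some $c>0$. Thus $\xi$ has a nonsingular covariance matrix, and its characteristic function has modulus
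$$\prod_j(1+4\lambda_j^2)^{-1/4}\le(1+4c|t|^2)^{-1/4}.$$
Some power of this is integrable. Under these conditions the densities of the normalized sums $\sqrt n\,(\hat a(g))_{g\in J}$ converge uniformly to a nondegenerate normal density [Bhattacharya and Ranga Rao (1976), Theorem 19.1]. If $p_n$ and $q_n$ are the densities under $P$ and $Q$, Fatou's lemma gives $\liminf\int\min(p_n,q_n)>0$. Hence no test based on these statistics separates $P$ from $Q$ consistently, and (b) fails. □

**3. Five sets suffice.** Partition $\{1,\dots,11\}$ into five classes $Z_1,\dots,Z_5$, of sizes $3,2,2,2,2$.

THEOREM 3.1. *There are vectors $g_{lp}\in\operatorname{span}\{e_1,\dots,e_{5l+1}\}$, for $l\ge1$ and $1\le p\le11$, such that each of the five sets*
$$G_j=\{g_{lp}:\ l\ge1,\ p\in Z_j\}$$
*is orthonormal, and such that for all $i\le k$*
$$e_i\odot e_k=\sum_{l\le k^2}\sum_{p=1}^{11}c^{ik}_{lp}\,g_{lp}\otimes g_{lp}.\tag{3.1}$$
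*At most 22 of the weights in (3.1) are nonzero, and $|c^{ik}_{lp}|\le Kk^\kappa$ for an absolute constant $\kappa$.*

The idea is to make a vector $v$, up to a scalar, the leading coefficient of a polynomial $h(z)$ of degree 5. Then $v\otimes v$ is a linear combination of 11 values of $h(z)\otimes h(z)$, whatever the five lower coefficients may be. We use those coefficients to make the new values orthogonal to all earlier values in the same class. For each pair of polynomials this leaves $5\cdot5=25$ unknowns and $3^2+4\cdot2^2=25$ equations.

The next lemma, proved in the Appendix, says that the equations can be solved. Put $\phi(z)=(1,z,z^2,z^3,z^4)'$.

LEMMA 3.1. *There are an absolute constant $\nu\geq0$ and real nodes $z_{lp}$, with $|z_{lp}|\le K$ and $|z_{lp}-z_{lq}|\ge1/K$ for $p\ne q$, that have the following property. For $k<l$ and any numbers $y_{pq}$, the equations*
$$\phi(z_{kp})'B\,\phi(z_{lq})=y_{pq},\qquad p,q\text{ in the same class},$$
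*are solved by a $5\times5$ matrix $B$ with $\|B\|\le Kk^\nu\max|y_{pq}|$.*

PROOF OF THEOREM 3.1. List the vectors $e_k$ and $e_i\pm e_k$, $i<k$, in order of increasing $k$, as $v_1,v_2,\dots$. Those with largest index $k$ occupy the places $(k-1)^2<l\le k^2$.

Let $\mathscr W_0=\operatorname{span}\{e_1\}$. For $l\ge1$, let $\mathscr W_l=\operatorname{span}\{e_{5l-3},\dots,e_{5l+1}\}$ and let $\iota_l:\mathbb R^5\to\mathscr W_l$ be the coordinate isometry. Write $\Pi_l$ for the projection onto $\mathscr W_0+\dots+\mathscr W_l$. Then $\Pi_{l-1}v_l=v_l$ and $\|v_l\|\le2$.

We will choose $5\times5$ matrices $B_{kl}$, $1\le k<l$, and put
$$\psi_l(z)=z^5v_l+\sum_{k=1}^{l-1}\iota_kB_{kl}\phi(z),\qquad h_l(z)=\iota_l\phi(z)+\varepsilon_l\psi_l(z).$$
Here we abbreviate $\psi_{lp}=\psi_l(z_{lp})$ and $h_{lp}=h_l(z_{lp})$, and we take
$$\varepsilon_l=\frac{l^{-\nu-2}}{1+\max_p\|\psi_{lp}\|}.\tag{3.2}$$

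Suppose that $h_1,\dots,h_{l-1}$ have been defined. For $k<l$ we have $h_{kp}\perp\mathscr W_l$, so the condition $\langle h_{kp},h_{lq}\rangle=0$ is equivalent to
$$\phi(z_{kp})'B_{kl}\phi(z_{lq})=-z_{lq}^5\langle\iota_k\phi(z_{kp}),v_l\rangle-\varepsilon_k\langle\psi_{kp},\Pi_{k-1}\psi_{lq}\rangle.\tag{3.3}$$
The right side involves $B_{k'l}$ only for $k'<k$. By Lemma 3.1 we may therefore choose $B_{1l},\dots,B_{l-1,l}$ in turn so that (3.3) holds whenever $p$ and $q$ are in the same class. This defines $h_l$. For each $j$, the spaces
$$\mathscr E_{lj}=\operatorname{span}\{h_{lp}:p\in Z_j\},\qquad l=1,2,\dots,$$
are now mutually orthogonal. Each has dimension $|Z_j|$, since the vectors $\phi(z_{lp})$, $p\in Z_j$, are linearly independent.

Next we bound $\varepsilon_l$ from below. Fix $l$ and put $\mu_k=\max_q\|\Pi_k\psi_{lq}\|$, so that $\mu_0\le K$. By (3.2), the right side of (3.3) is at most $K+k^{-\nu-2}\mu_{k-1}$ in absolute value. Hence $\|B_{kl}\|\le Kk^\nu+Kk^{-2}\mu_{k-1}$, and
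$$\mu_k\le(1+Kk^{-2})\mu_{k-1}+Kk^\nu,\qquad1\le k<l.$$
Since $\prod(1+Kk^{-2})$ converges, we get $\max_q\|\psi_{lq}\|=\mu_{l-1}\le Kl^{\nu+1}$. Thus
$$\varepsilon_l^{-1}\le Kl^{2\nu+3},\qquad\|h_{lp}\|\le K.\tag{3.4}$$

The polynomial $h_l(z)\otimes h_l(z)$ has degree 10 and leading coefficient $\varepsilon_l^2v_l\otimes v_l$. Comparing leading coefficients in Lagrange's formula gives
$$v_l\otimes v_l=\sum_{j=1}^5F_{lj},\qquad F_{lj}=\varepsilon_l^{-2}\sum_{p\in Z_j}\frac{h_{lp}\otimes h_{lp}}{\prod_{q\ne p}(z_{lp}-z_{lq})},$$
where the product runs over the other ten indices. The operator $F_{lj}$ belongs to $\mathscr E_{lj}^{2\odot}$. Let $\{g_{lp},\ p\in Z_j\}$ be an orthonormal basis of $\mathscr E_{lj}$ consisting of its eigenvectors. Then each $G_j$ is orthonormal. Moreover, $v_l\otimes v_l$ is a linear combination of the 11 operators $g_{lp}\otimes g_{lp}$, and by (3.4) the weights are bounded by $Kl^{4\nu+6}$.

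This proves (3.1) for $i=k$. For $i<k$ we use
$$4\,e_i\odot e_k=(e_i+e_k)\otimes(e_i+e_k)-(e_i-e_k)\otimes(e_i-e_k).$$
Since $l\le k^2$, we may take $\kappa=8\nu+12$. □

REMARK 3.1. Some polynomial growth of the weights is unavoidable. Suppose that five orthonormal sets give formulas of length at most 22 for all $i,k\le d$, with weights bounded by $c$. Taking the inner product of such a formula with $e_i\otimes e_k$ shows that $|\langle g,e_i\rangle\langle g,e_k\rangle|\ge1/(44c)$ for some $g\in G$. Therefore
$$\frac{d^2}{(44c)^2}\le\sum_{g\in G}\Big(\sum_{i\le d}\langle g,e_i\rangle^2\Big)^2\le5d,$$
and $c\ge\sqrt{d/5}/44$.

**4. Four sets do not suffice.** Counting equations shows only that the preceding construction does not adapt readily to four sets. The next theorem excludes every construction. It places no condition on the supports of the vectors, the lengths of the formulas or the sizes of the weights.

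THEOREM 4.1. *No system of four orthonormal sets polarizes $\{e_k\}$.*

In this section $G$ is a system of four sets, and $\mathscr E_j$ is the space of finite linear combinations of $G_j$. For a finitely supported real function $a$ on $G$, put
$$D_j(a)=\sum_{g\in G_j}a_g\,g\otimes g,\qquad D(a)=\sum_{j=1}^4D_j(a).$$
The *defect* of a finite-dimensional subspace $\mathscr M$ is
$$\delta(\mathscr M)=\sum_{j=1}^4\dim(\mathscr M\cap\mathscr E_j)-2\dim\mathscr M.$$

We first show that exact formulas force large defects. We then show that a smallest subspace of positive defect is orthogonal to all the vectors used in many of the formulas. Together these facts will produce a nonzero operator whose four diagonals vanish.

LEMMA 4.1. *Let $\dim\mathscr W=d$, let $G'\subset G$, and let $q=\dim(L(G')\cap\mathscr W^{2\odot})$. Then there is a finite $J\subset G'$ with*
$$|J|-2\dim\operatorname{span}J\ge q-2d.$$

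PROOF. We construct finite sets $\varnothing=J_0\subset\dots\subset J_q\subset G'$ with $\dim(L(J_s)\cap\mathscr W^{2\odot})=s$. Given $J_s$ with $s<q$, let $J'\subset G'\setminus J_s$ be a minimal finite set whose addition increases this dimension, and put $J_{s+1}=J_s\cup J'$. Removing one vector lowers the dimension by at most one, so the increase is exactly one.

Choose $a$, supported in $J_{s+1}$, such that $D(a)\in\mathscr W^{2\odot}\setminus L(J_s)$. By minimality, $a_g\ne0$ for every $g\in J'$. Put $\mathscr F_s=\mathscr W+\operatorname{span}J_s$. The operator $B=\sum_{g\in J'}a_g\,g\otimes g$ is nonzero, since $D(a)\notin L(J_s)$, and it vanishes on $\mathscr F_s^\perp$.

Let $N_0\subset N_1$ be the images of $\mathscr F_s^\perp$ and $\mathscr H$ under the map $h\to(\langle g,h\rangle)_{g\in J'}$. Then $\dim N_0=\dim\mathscr F_{s+1}-\dim\mathscr F_s$. The spaces $N_0$ and $N_1$ are orthogonal for the nondegenerate form $\sum a_gx_gy_g$ on $\mathbb R^{J'}$. They are unequal because $B\ne0$. Hence
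$$|J'|\ge\dim N_0+\dim N_1\ge2(\dim\mathscr F_{s+1}-\dim\mathscr F_s)+1.$$
Summing over $s$ gives $|J_q|\ge2(\dim\mathscr F_q-d)+q$, and we take $J=J_q$. □

LEMMA 4.2. *Let $\mathscr M$ have the least dimension among subspaces of positive defect. Put $\mathscr V_j=\mathscr M\ominus(\mathscr M\cap\mathscr E_j)$. Let $J^*$ be the finite set consisting, for $j=1,\dots,4$, of those $g\in G_j$ that are not orthogonal to $\mathscr M\cap\mathscr E_j$. Then:*

(a) *$\dim\mathscr V_i+\dim\mathscr V_j\le\dim\mathscr M$ for $i\ne j$.*

(b) *If $a$ vanishes on $J^*$ and $D(a)\mathscr M=0$, then every $g$ with $a_g\ne0$ is orthogonal to $\mathscr M$.*

PROOF. Let $\mathscr U_j\subset\mathscr V_j$ be any subspaces, of dimensions $u_j$, whose sum $\mathscr U$ has dimension $u>0$. We claim that
$$u_1+u_2+u_3+u_4<2u.\tag{4.1}$$
The projection of $\mathscr M\cap\mathscr E_j$ onto $\mathscr U$ lies in $\mathscr U\ominus\mathscr U_j$. Replacing $\mathscr M$ by $\mathscr M\ominus\mathscr U$ therefore lowers $\dim(\mathscr M\cap\mathscr E_j)$ by at most $u-u_j$. By the minimality of $\mathscr M$,
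$$0\ge\delta(\mathscr M\ominus\mathscr U)\ge\delta(\mathscr M)-\sum_j(u-u_j)+2u>\sum_ju_j-2u,$$
which is (4.1).

If $\mathscr V_i\cap\mathscr V_j\neq0$, then taking $\mathscr U_i=\mathscr U_j=\mathscr V_i\cap\mathscr V_j$ and the other two spaces zero contradicts (4.1). This proves (a).

For (b), take $\mathscr U_j=\mathscr M\ominus(\mathscr M\cap\ker D_j(a))$. Since $a$ vanishes on $J^*$, we have $\mathscr U_j\subset\mathscr V_j$. Suppose that $u>0$, and let $\mathscr Y$ be the range of the map
$$\mathscr U_1\times\dots\times\mathscr U_4\to\mathscr H,\qquad(h_1,\dots,h_4)\to\sum_jD_j(a)h_j.$$
If $h\in\mathscr U$ and $h_j$ is its projection onto $\mathscr U_j$, then $\sum D_j(a)h_j=D(a)h=0$. These quadruples form a space of dimension $u$. By (4.1),
$$\dim\mathscr Y\le\sum_ju_j-u<u\le\dim\mathscr M.$$
On the other hand, $\mathscr Y\cap\mathscr E_j$ contains $D_j(a)\mathscr U_j$, which has dimension $u_j$. Hence
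$$\delta(\mathscr Y)\ge\sum_ju_j-2\Big(\sum_ju_j-u\Big)=2u-\sum_ju_j>0,$$
contrary to the choice of $\mathscr M$.

Thus $D_j(a)\mathscr M=0$ for each $j$. For $g\in G_j$ and $h\in\mathscr M$, orthonormality now gives $a_g\langle g,h\rangle=\langle g,D_j(a)h\rangle=0$. □

PROOF OF THEOREM 4.1. Suppose that $G$ polarizes $\{e_k\}$. We may assume that each $G_j$ is complete, and so infinite. Let $\mathscr D$ be the space of finite linear combinations of the $e_k$. Then $\mathscr W^{2\odot}\subset L(G)$ for every finite-dimensional $\mathscr W\subset\mathscr D$. In particular,
$$B\in\mathscr H^{2\odot}\ \text{ and }\ \langle g,Bg\rangle=0\text{ for all }g\in G\quad\text{imply}\quad B=0.\tag{4.2}$$

We first observe that any three of the $\mathscr E_j$ intersect in dimension at most one. Suppose, say, that $\mathscr E_1\cap\mathscr E_2\cap\mathscr E_3$ contains a plane $\mathscr T$. Only a finite number $m_0$ of the vectors of $G_1,G_2,G_3$ fail to be orthogonal to $\mathscr T$. Let $\mathscr F$ be spanned by $m$ vectors of $G_4$. The operators $t\odot f$, with $t\in\mathscr T$ and $f\in\mathscr F\cap\mathscr T^\perp$, span a space of dimension at least $2(m-2)$. On this space all but $m+m_0$ of the conditions in (4.2) hold automatically. For large $m$ this contradicts (4.2).

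Lemma 4.1, with $d=4$ and $q=10$, gives a subspace of positive defect. Let $\mathscr M$, $\mathscr V_j$ and $J^*$ be as in Lemma 4.2, and put $N=\dim\mathscr M$ and $x_j=\dim\mathscr V_j$. Number the sets so that $x_4$ is largest. These objects remain fixed.

Let $G'=\{g\in G:g\perp\mathscr M\}$. Take $\mathscr W\subset\mathscr D\cap\mathscr M^\perp$ of large dimension $d$, and choose a linear map $B\to a(B)$ on $\mathscr W^{2\odot}$ with $D(a(B))=B$. On a subspace of codimension at most $|J^*|$, the function $a(B)$ vanishes on $J^*$. By Lemma 4.2(b), that subspace lies in $L(G')$. Lemma 4.1 therefore gives a finite $J\subset G'$ such that, with $\mathscr M'=\operatorname{span}J$ and $N'=\dim\mathscr M'$,
$$\Delta=|J|-2N'\ge d(d-3)/2-|J^*|.$$
We take $d$ so large that $\Delta>2|J^*|+1$.

Put $m_j=|J\cap G_j|$ and $\mathscr V_j'=\mathscr M'\ominus\operatorname{span}(J\cap G_j)$. The spans of $J\cap G_1$, $J\cap G_2$ and $J\cap G_3$ intersect in dimension at least $m_1+m_2+m_3-2N'=\Delta-m_4$. By our first observation, $m_4\ge\Delta-1$.

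Let $\mathscr K$ be the orthogonal complement of $\sum_j\mathscr V_j\otimes\mathscr V_j'$ in $\mathscr M\otimes\mathscr M'$. Put $\beta=\min(N/2,\,N-x_4)$. By Lemma 4.2(a), $x_j\le\beta$ for $j\le3$, and clearly $x_4\le N-\beta$. Since $\sum_j(N'-m_j)=2N'-\Delta$, we obtain
$$\begin{aligned}
\dim\mathscr K&\ge NN'-\sum_jx_j(N'-m_j)\\
&\ge NN'-\beta(2N'-\Delta)-(N-2\beta)(N'-m_4)\\
&=\beta\Delta+(N-2\beta)m_4\\
&\ge(N-\beta)(\Delta-1)\ge(\Delta-1)/2>|J^*|.
\end{aligned}$$
Thus some nonzero $B\in\mathscr K$ satisfies $\langle B,g\otimes g\rangle=0$ for all $g\in J^*$.

The same equation holds for $g\in J$, because such $g$ are orthogonal to $\mathscr M$. It also holds for every remaining $g\in G_j$, because the projections of $g$ onto $\mathscr M$ and $\mathscr M'$ lie in $\mathscr V_j$ and $\mathscr V_j'$. Finally, $B+B^*\ne0$, since $\mathscr M\perp\mathscr M'$. This contradicts (4.2). □

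Combining Theorems 3.1 and 4.1 with Lemma 2.1 gives our main result.

COROLLARY 4.1. *Five is the least number of orthonormal sets such that every coefficient $\alpha_{ik}$ can be estimated, consistently over $\mathscr P$, from a finite collection of their sample variances. Here the collection may depend on $(i,k)$ but not on $n$, and the estimator may be any measurable function of it.*

**5. The sieve estimator.** Compute Beder's estimator in each of the five sets of Theorem 3.1, keeping the terms with $l\le d^2$. Each of the five then has size $m\le3d^2$. Combine their coefficients by putting
$$\hat\alpha_{ik}=\hat\alpha_{ki}=\sum_{l,p}c^{ik}_{lp}\,\hat a(g_{lp}),\qquad\hat R=R_P+\sum_{i,k\le d}\hat\alpha_{ik}\,e_i\otimes e_k.\tag{5.1}$$
As in Beder (1988), errors are measured in $\mathscr H^{2\odot}$. Write $A_d=\sum_{i,k\le d}\alpha_{ik}\,e_i\otimes e_k$, let $\Sigma_d$ be the matrix $(\delta_{ik}+\alpha_{ik})_{i,k\le d}$, and put $\rho=\|I+A\|_{\rm op}$.

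THEOREM 5.1. *Let $Q\in\mathscr P$ be arbitrary.*

(a) *Suppose that all the sample variances come from one sample of size $n\ge d$. Then $\hat R$ maximizes the likelihood over the covariances with $A=A_d$, and $n(\delta_{ik}+\hat\alpha_{ik})_{i,k\le d}$ has the Wishart distribution $W_d(n,\Sigma_d)$. If $d\to\infty$ and $d^2=o(n)$, then $\|\hat R-R_Q\|\to0$ a.s.*

(b) *Suppose only that each sample variance comes from some sample of size $n$. The samples may be equal, overlapping or disjoint. Then*
$$E_Q\|\hat R-R_Q\|^2\le K\rho^2d^{2\kappa+2}/n+\|A-A_d\|^2.\tag{5.2}$$
*If $d\to\infty$ and $d^{2\kappa+2}=o(n/\ln n)$, then $\|\hat R-R_Q\|\to0$ a.s.*

PROOF. In both cases
$$\|\hat R-R_Q\|^2=\sum_{i,k\le d}(\hat\alpha_{ik}-\alpha_{ik})^2+\|A-A_d\|^2,\tag{5.3}$$
and the last term tends to zero as $d\to\infty$.

(a) Taking traces in (3.1) gives $\sum_{l,p} c^{ik}_{lp}=\delta_{ik}$. Hence (3.1) yields $\hat\alpha_{ik}=S(e_i,e_k)-\delta_{ik}$. When $A=A_d$, the likelihood is proportional to that of the normal vectors $(U_i(e_1),\dots,U_i(e_d))$, so the first two assertions are classical.

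The singular values of an $n\times d$ standard normal matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. Take $t=2\sqrt{\ln n}$. By the Borel–Cantelli lemma, the sum in (5.3) is almost surely at most $K\rho^2d(d+\ln n)/n$ for large $n$. This tends to zero.

(b) By (3.1), $\hat\alpha_{ik}$ is unbiased. Its error is a combination of at most 22 errors $\hat a(g)-\langle g,Ag\rangle$, with weights bounded by $Kd^\kappa$. Each of these errors is distributed as $\langle g,(I+A)g\rangle(\chi^2_n/n-1)$, so Minkowski's inequality gives (5.2).

Also $\Pr(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8}$ for $0<t<1$. Take $t^2=32\ln n/n$ and sum over the $11d^2$ statistics. The Borel–Cantelli lemma shows that the sum in (5.3) is almost surely at most $K\rho^2d^{2\kappa+2}\ln n/n$ for large $n$. □

REMARK 5.1. In case (a), the estimator reduces to the ordinary sample covariance of the first $d$ coordinates, whose behavior is well known. What is new is that it is a linear function of five diagonal estimators, each satisfying the same condition $m=o(n)$ as under (C). In case (b), no cross moment need ever be observed. If $\|A-A_d\|$ decreases like a power of $d$, then (5.2) still gives an error that decreases like a power of $n$.

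**6. Sufficiency of two bases.** Corollary 4.1 allows each coefficient only finitely many statistics. Without that restriction, and with exact values from a single sample, two bases already lose nothing.

THEOREM 6.1. *There is a complete orthonormal set $\{f_k\}$ such that, for every $n\ge1$, the statistic $\{S^2(e_k),S^2(f_k),\ k\ge1\}$ is sufficient for $\{Q^{n\otimes},\ Q\in\mathscr P\}$. The sample variances along a single basis are never sufficient.*

PROOF. Choose unit vectors $u_l\in\operatorname{span}\{e_1,\dots,e_{l-1}\}$, $l\ge2$, so that each of the vectors $e_k$ and $(e_i+e_k)/\sqrt2$, $i<k$, occurs infinitely often. Let $O_l$ rotate $e_l$ toward $u_l$ through the angle $\theta_l=2^{-l^2}$, and fix the orthogonal complement of their plane. Since $\|O_l-I\|_{\rm op}\le\theta_l$, the products $O_l\cdots O_3O_2$ converge in operator norm to an orthogonal operator $O$. Put $f_l=Oe_l$. As $O_ke_l=e_l$ for $k<l$,
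$$\|f_l-e_l-\theta_lu_l\|\le\theta_l^2+\sum_{k>l}\theta_k\le2^{1-l}\theta_l.\tag{6.1}$$

The variables
$$Y_l=\frac{S^2(f_l)-S^2(e_l)}{2\theta_l}=S\Big(\frac{f_l-e_l}{\theta_l},\frac{f_l+e_l}2\Big)$$
are functions of our statistic. From (6.1) and the bound $E_P[S(f,g)^2]\le3\|f\|^2\|g\|^2$ we get
$$E_P|Y_l^2-S(u_l,e_l)^2|\le K2^{-l}.$$
Hence $Y_l^2-S(u_l,e_l)^2\to0$ almost surely under $P^{n\otimes}$.

Fix a vector $u$ that occurs infinitely often, at the places $l_1<l_2<\cdots$. The vectors $u,e_{l_1},e_{l_2},\dots$ are orthonormal. Thus under $P^{n\otimes}$, given $U_1(u),\dots,U_n(u)$, the variables $S(u,e_{l_j})$ are independent and normal with mean zero and variance $S^2(u)/n$. By the strong law,
$$S^2(u)=\lim_{r\to\infty}\frac nr\sum_{j=1}^rY_{l_j}^2\qquad\text{a.s.}$$

By polarization, every $S(e_i,e_k)$ is almost surely a function of our statistic. So is every $S^2(g)$, being an $L^1$ limit of linear combinations of these. So, therefore, is every density (2.1), and sufficiency follows from the factorization theorem [Halmos and Savage (1949)].

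For the last assertion, consider the two measures with $A=\pm e_1\odot e_2$. Changing the sign of $U(e_1)$ interchanges them. They are distinct but give $\{S^2(e_k)\}$ the same distribution, which is impossible for a sufficient statistic. □

**7. Conclusion.** Assumption (C) can be removed while keeping the features that make Beder's estimator convenient: sample variances as the only statistics, finite linear formulas for the coefficients, and an exact distribution. Five coordinate systems are enough for this, and four are not. The count of parameters in finite dimension is misleading because the formulas for the first $d$ coordinates may draw on about $5d^2$ further coordinates, whose own coefficients are then treated in the same way.

We have not optimized the length 22 or computed the exponent $\kappa$. Our construction is likely to give a large exponent, while Remark 3.1 shows only that $\kappa\ge1/2$. This does not affect Theorem 5.1(a), but it governs the bound in Theorem 5.1(b), and the best value remains to be found.

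## APPENDIX

Here we construct the nodes used in Section 3. For $z,w\in\mathbb R^{11}$, let $\Theta(z,w)$ be the $25\times25$ matrix of the linear map
$$B\to\big(\phi(z_p)'B\,\phi(w_q):\ p,q\text{ in the same class}\big).$$

LEMMA A.1. *The polynomial $\det\Theta(z,w)$ is not identically zero.*

PROOF. One example suffices, and in it different classes may share nodes. Assign the following values.

| Class | Values of $z_p$ | Values of $w_q$ |
|---|---|---|
| $Z_1$ | 0, 1, 5 | 0, 1, 5 |
| $Z_2$ | 1, 2 | 2, 3 |
| $Z_3$ | 2, 3 | 4, 0 |
| $Z_4$ | 3, 4 | 1, 2 |
| $Z_5$ | 4, 0 | 3, 4 |

Suppose that $F(x,y)=\phi(x)'B\phi(y)$ vanishes at the resulting 25 points. The 20 points that do not involve the value 5 cover the grid $\{0,\dots,4\}^2$ except for
$$(0,2),\quad(1,4),\quad(2,1),\quad(3,3),\quad(4,0).$$
If $\ell_0,\dots,\ell_4$ are the Lagrange polynomials for the nodes $0,\dots,4$, it follows that
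$$\begin{aligned}F(x,y)={}&\gamma_0\ell_0(x)\ell_2(y)+\gamma_1\ell_1(x)\ell_4(y)+\gamma_2\ell_2(x)\ell_1(y)\\&+\gamma_3\ell_3(x)\ell_3(y)+\gamma_4\ell_4(x)\ell_0(y).\end{aligned}$$
No $\ell_i$ vanishes at 5. Evaluating at $(0,5)$, $(1,5)$, $(5,1)$ and $(5,0)$ gives $\gamma_0=\gamma_1=\gamma_2=\gamma_4=0$. Evaluating at $(5,5)$ then gives $\gamma_3=0$. Hence $B=0$. □

PROOF OF LEMMA 3.1. By Lemma A.1 and continuity, we may choose $z$ and $w$ such that $\det\Theta(z,w)\ne0$ and the entries of $z$ are distinct. Put $z(\lambda)=(1-\lambda)z+\lambda w$. The polynomial $\det\Theta(z(\lambda),z(\mu))$ is nonzero at $(0,1)$. It can therefore be written as $(\lambda-\mu)^sf(\lambda,\mu)$, where $s\ge0$ and $f(\lambda,\lambda)$ is not identically zero.

Choose $\lambda_0$ near 0 such that $f(\lambda_0,\lambda_0)\ne0$ and the entries of $z(\lambda_0)$ are distinct. For small $\eta>0$, the function $|f|$ is bounded away from zero on $[\lambda_0,\lambda_0+\eta]^2$, and the entries of $z(\lambda)$ are uniformly separated on $[\lambda_0,\lambda_0+\eta]$. Define
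$$z_l=(z_{l1},\dots,z_{l,11})=z(\lambda_0+\eta/l).$$
For $k<l$ we have $1/k-1/l\ge1/(2k^2)$, so $|\det\Theta(z_k,z_l)|\ge k^{-2s}/K$. The entries of $\Theta(z_k,z_l)$ are bounded, and Cramer's rule gives the lemma with $\nu=2s$. □
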